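# Compatible Hidden Variables in the Multi-layer Information Bottleneck Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer information bottleneck (IB) problem, each layer serves its own hidden variable. We ask which hidden variables can be combined so that the source is successively refinable at all rates. For arbitrary finite alphabets, a dichotomy is proved. Two hidden variables can have common optimal encoders over an interval of rates only if, piecewise, the rate and the two relevances obey an affine relation, or the encoders solve an ordinary rate-distortion problem with a fixed distortion measure. The proof rests on Ax's theorem in functional transcendence. For binary sources, the compatible hidden variables are classified completely, for any number of layers. For every finite source, almost every hidden variable is shown to be determined by its optimal encoders, up to an unavoidable two-parameter ambiguity.

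## I. Introduction

A compressed representation that is optimal for one learning task is often reused for another. The information bottleneck (IB) of Tishby *et al.* [1] makes optimality precise: a description $U$ of a source $X$ should maximize the relevance $I(Y;U)$ for a hidden variable $Y$, subject to a bound on the rate $I(X;U)$. Witsenhausen and Wyner [2] had earlier analyzed the same optimization through convex envelopes.

Yang, Piantanida and Gündüz [3] introduced a cascade of bottlenecks with a different hidden variable at each layer, and found its rate-relevance region. They showed that the source is always successively refinable, in the sense of Equitz and Cover [4], in three cases: a uniform bit observed through binary symmetric channels (BSCs), a uniform bit observed through a BSC and a binary erasure channel (BEC), and a scalar Gaussian model. They describe the second case as unexpected. Their counterexample uses two independent components of the source. It is natural to ask what else can be mixed.

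Refinability with a single hidden variable was studied by Tian and Chen [5] and by Charvin *et al.* [6], who established it when $X$ and $Y$ are both binary. Chayat and Shamai [7] extended Mrs. Gerber's lemma to all binary-input symmetric channels, which makes symmetric encoders optimal for each of them. Tang and Chen [8] recently proved that a binary source always has a binary optimal encoder. Closest in spirit to our question, Stiles and Wornell [9] constructed Gaussian task families for which no fixed Gaussian surrogate target is optimal at all rates. We know of no general converse that restricts which hidden variables can have the same optimal encoders.

In this work we prove such a converse for all finite alphabets (Theorem 1). It yields a necessary and sufficient condition for binary sources (Theorem 2), which includes a one-sided family absent from [3]. It also yields a rigidity theorem for almost every hidden variable of an arbitrary finite source (Theorem 3). The idea is that the optimality equations for two hidden variables impose many algebraic relations on logarithms of probabilities, while a theorem of Ax [10] limits the number of such relations.

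Section II sets up the problem and states the dichotomy. Section III gives its consequences for successive refinability, Section IV contains examples, and Section V concludes. The theorems are proved in the Appendices.

## II. Problem Formulation

All alphabets are finite and logarithms are natural. The source $X$ has a pmf $\pi$ of full support. The hidden variable $Y_l$ is the output of a channel $W_l(y|x)$ with no unused outputs, and $I(X;Y_l)>0$. An *encoder* is a variable $U$ with $U-X-(Y_1,\dots,Y_L)$. Its *posteriors* are $p_u=P_{X|U=u}$.

By [3, Theorem 1], the rate-relevance region $\mathcal R$ of the $L$-layer problem is the closure of the set of tuples $(R_1,\dots,R_L,\mu_1,\dots,\mu_L)$, with $R_1\ge\dots\ge R_L$, such that
$$R_l\ge I(X;U_l,\dots,U_L),\qquad \mu_l\le I(Y_l;U_l,\dots,U_L)$$
for all $l$ and some encoder $(U_1,\dots,U_L)$.

Let
$$F_l(R)=\max\{I(Y_l;U): I(X;U)\le R\},$$
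and let $R_l^*$ be the least rate at which $F_l$ equals $I(X;Y_l)$. On $[0,R_l^*]$ the function $F_l$ is continuous, concave and strictly increasing, and its inverse is the rate-relevance function. An encoder is *optimal for $Y_l$ at rate* $R\le R_l^*$ if $I(X;U)=R$ and $I(Y_l;U)=F_l(R)$.

**Definition 1.** The tuple $(Y_1,\dots,Y_L)$ is *compatible* if
$$(R_1,\dots,R_L,F_1(R_1),\dots,F_L(R_L))\in\mathcal R$$
whenever $R_1\ge\dots\ge R_L$ and $R_l\in[0,R_l^*]$.

This is the property established for the three examples of [3].

**Lemma 1.** *For $R\le\min_l R_l^*$, the tuple $(R,\dots,R,F_1(R),\dots,F_L(R))$ lies in $\mathcal R$ iff a single encoder is optimal for every $Y_l$ at rate $R$. It suffices to take $|\mathcal U|\le|\mathcal X|+L$.*

*Proof.* Given such a $U$, set $U_l=U$ for all $l$. Conversely, the encoders $U=(U_1,\dots,U_L)$ satisfy $I(X;U)\le R+\epsilon$ and $I(Y_l;U)\ge F_l(R)-\epsilon$ for arbitrarily small $\epsilon$. The support lemma bounds $|\mathcal U|$, and compactness gives $\epsilon=0$. ∎

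**Definition 2.** Let $L=2$ and $R^*=\min(R_1^*,R_2^*)$. The set $\mathcal S$ of *shared rates* consists of those $R\in(0,R^*)$ at which some encoder is optimal for both $Y_1$ and $Y_2$.

Compatibility in either order implies $\mathcal S=(0,R^*)$. Since $\mathcal R$ is closed, if $R\in(0,R^*)$ is not shared, then refinability fails for all $(R_1,R_2)$ near $(R,R)$, including pairs with $R_1>R_2$.

**Theorem 1.** *The set $\mathcal S$ is a union of at most $N$ points and open intervals, where $N$ depends only on $|\mathcal X|,|\mathcal Y_1|,|\mathcal Y_2|$, such that on each interval $J$ at least one of the following holds.*

**(A)** *There are constants $c_0,c_1,c_2$, with $(c_1,c_2)\neq(0,0)$, such that $c_0R+c_1F_1(R)+c_2F_2(R)$ is constant on $J$.*

**(B)** *There is a distortion measure $d:\mathcal X\times\mathcal U\to[0,\infty]$, independent of $R$, such that for every $R\in J$ some encoder optimal for both hidden variables has posteriors*
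$$p_u(x)=\xi_R(x)\,e^{-s(R)d(x,u)},\qquad s(R)>0,$$
*and attains the rate-distortion function of $X$ under $d$.*

*Proof.* See Appendix A. ∎

At any one rate, an IB encoder solves a rate-distortion problem whose distortion depends on the encoder itself [1]. The force of (B) is that the distortion does not change with the rate.

## III. Conditions for Successive Refinability

### A. Binary Sources

Let $\mathcal X=\{0,1\}$, with arbitrary bias. Merging outputs with equal likelihood ratios does not change any $I(Y;U)$, and we assume this has been done. An output $y$ is *revealing* if $W(y|0)W(y|1)=0$, *blank* if $W(y|0)=W(y|1)$, and *noisy* otherwise. Let $e_x$ be the probability of a revealing output given $X=x$.

**Definition 3.** A hidden variable $Y$ is

- an *erasure variable* if it has no noisy output, so that $W$ is a BEC;
- *symmetric* if a permutation of the outputs exchanges the two rows of $W$;
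- *$x$-sided*, for $x\in\{0,1\}$, if
$$D(P_{Y|X=x}\,\|\,P_Y)\le e_{1-x}\log\frac1{P(X=x)}.\tag{1}$$

Two non-erasure variables are *equivalent* if their submatrices of noisy columns agree up to column order and one positive factor.

**Theorem 2.** *For a binary source, $(Y_1,\dots,Y_L)$ is compatible iff its non-erasure members are all symmetric, or all $0$-sided, or all $1$-sided, or pairwise equivalent.*

*Moreover, if $(Y_1,Y_2)$ is not compatible and $W_1$ has no zero entry, then $\mathcal S$ has at most $N$ elements.*

*Proof.* See Appendix B. ∎

For binary sources, compatibility therefore does not depend on the order of the layers.

### B. General Sources

**Theorem 3.** *Suppose that $W_1$ has no zero entry and that the numbers*
$$D_{xu}=D\big(W_1(\cdot|x)\,\|\,W_1(\cdot|u)\big),\qquad x,u\in\mathcal X,\ x\ne u,$$
*are linearly independent over $\mathbb Q$. These conditions hold for Lebesgue-almost every $W_1$. Then, for every finite hidden variable $Y_2$, we have $\mathcal S=(0,R^*)$ iff there are constants $\alpha\ge0$ and $\gamma$ with*
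$$I(Y_2;U)=\alpha I(Y_1;U)+\gamma I(X;U)\quad\text{for every encoder }U.\tag{2}$$
*In particular, (2) is necessary for compatibility in either order.*

*Proof.* See Appendix C. ∎

The freedom in (2) cannot be removed. It is realized by a variable that shows $Y_1$ with probability $\alpha$, shows $X$ with probability $\gamma$, and is otherwise erased, with the case indicated. Nothing is assumed about $W_2$, and (2) concerns all encoders, not only the optimal ones.

## IV. Examples

### A. Symmetric and Erasure Hidden Variables

Two BSCs fall under (B) with Hamming distortion. A BEC has a linear $F_l$, so the mixed example of [3] falls under (A). The Gaussian example of [3] is the continuous analogue of (B), with squared error. Thus the examples of [3] already exhibit both alternatives, and Theorem 1 shows that finite alphabets allow no third.

### B. One-Sided Hidden Variables

Let $P(X=1)=\theta$, and let $W$ be the Z-channel with $W(1|0)=0$ and $W(1|1)=e_1\in(0,1)$. For $x=0$, condition (1) reads
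$$-\log(1-\theta e_1)\le-e_1\log(1-\theta),$$
which holds strictly by convexity. Hence Z-channels of the same orientation are compatible, although they are neither symmetric nor equivalent. Compatibility survives small perturbations that preserve the revealing output, including perturbations that add new outputs.

### C. A Counterexample with Binary Alphabets

Let $X$ be a uniform bit. Let $W_1$ be a BSC with crossover probability $0.1$, and let $W_2$ be the binary channel with crossover probabilities $0.1$ and $0.2$, which is a degraded version of $W_1$. Neither channel has a revealing output, $W_2$ is not symmetric, and the likelihood ratios differ. By Theorem 2, refinability fails near $(R,R)$ for all but finitely many $R$.

## V. Conclusion

Sharing optimal encoders over an interval of rates was shown to require an affine relation or a fixed distortion measure. This settles compatibility for binary sources, and determines all partners that share every rate with a generic hidden variable of any finite source. We have not classified the exceptional channels for $|\mathcal X|\ge3$, and the proofs do not cover infinite alphabets.

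## Appendix A: Proof of Theorem 1

**Tools.** We use two published results.

- *O-minimality* [11], [12]. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and has definable choice and analytic cell decomposition. In particular, the domain of a definable map splits into finitely many cells on which the map is analytic and each of its coordinates has constant sign. The nonempty fibers of a cell in the last variable are points or open intervals.
- *Ax's theorem* [10, Theorem 3]. If $m\ge1$ real analytic functions $\ell_1,\dots,\ell_m$ on an interval are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\ell_1,\dots,\ell_m,e^{\ell_1},\dots,e^{\ell_m})\ge m+1.$$

**An analytic family of encoders.** By the cardinality bounds, the statement that a pmf $P(x,u)$ is optimal for both hidden variables at rate $R$ is definable in $(\pi,W_1,W_2,R,P)$. Choose $P$ definably and apply cell decomposition with $R$ as the last variable. This splits $\mathcal S$ into at most $N$ points and open intervals. On each interval $J$ we obtain common optimal encoders $P_R(x,u)$ that are analytic in $R$ and have constant support. Discard unused values of $u$.

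On $J$, the function $F_l$ is analytic, with slope $\lambda_l=F_l'>0$. By concavity, $P_R$ maximizes $I(Y_l;U)-\lambda_l(R)I(X;U)$. Put
$$f_{l,x}(p)=\sum_yW_l(y|x)\log (pW_l)(y),\qquad t_{xuv}=\frac{p_u(x)}{p_v(x)},$$
where $(x,u)$ and $(x,v)$ lie in the support. Moving mass between these two entries gives the usual stationarity equations
$$f_{l,x}(p_u)-f_{l,x}(p_v)=\lambda_l\log t_{xuv},\qquad l=1,2.\tag{3}$$
Differentiating $R=I(X;U)$, with sums taken over the support, gives
$$1=\sum_{x,u}\frac{dP_R(x,u)}{dR}\log p_u(x),\qquad\text{where }\sum_u\frac{dP_R(x,u)}{dR}=0.\tag{4}$$

Let $\mathbb K$ be the field of quotients of real analytic functions on $J$. Define the real subspaces
$$\mathcal A=\operatorname{span}\{\log t_{xuv}\},\qquad \Lambda=\operatorname{span}\{1,\lambda_1,\lambda_2\},$$
and let $\mathcal A\Lambda$ be the span of their products. By (4), $n:=\dim\mathcal A\ge1$.

If $\dim\Lambda\le2$, integration gives (A). We assume $\dim\Lambda=3$ and prove that $n=1$. Set
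$$k=\mathbb R(\lambda_1,\lambda_2),\qquad \nu=\operatorname{trdeg}_{\mathbb R}k\le2,\qquad j=\dim_k k\mathcal A\ge1.$$

**Lemma 2.** *Every $p_u(x)$ is algebraic over the field $\mathbb R(t)$ generated by the $t_{xuv}$.*

*Proof.* In characteristic zero, it suffices to show that every derivation $\partial:\mathbb K\to\mathbb K$ that vanishes on $\mathbb R(t)$ also kills $p_u(x)$. Since $\partial t_{xuv}=0$, we have $\partial p_u(x)=c_xp_u(x)$ with $c_x\in\mathbb K$ independent of $u$.

Let $w_u=P_R(u)$. Applying $\partial$ to $\sum_xp_u(x)=1$ and to $\sum_uw_up_u(x)=\pi(x)$ gives
$$\sum_xc_xp_u(x)=0,\qquad \sum_u(\partial w_u)p_u(x)+c_x\pi(x)=0.$$
Multiply the second equation by $c_x$ and sum over $x$. The result is $\sum_x\pi(x)c_x^2=0$. The functions $c_x$ are real, so they all vanish. ∎

**Lemma 3.** $\dim\mathcal A\Lambda\le n+\nu+j-1$.

*Proof.* From the functions $\log t_{xuv}$, choose a $\mathbb Q$-basis $\ell_1,\dots,\ell_r$ modulo constants. Extend it, using the functions $\log(p_uW_l)(y)$ with positive argument, to a $\mathbb Q$-basis $\ell_1,\dots,\ell_m$ modulo constants for both collections together. Let $\mathcal L$ be the real span of $1,\ell_1,\dots,\ell_m$. Then
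$$\dim\mathcal L\le n+1+m-r.$$
By (3), $\mathcal L$ contains $\mathcal M:=\mathbb R+\mathcal A\Lambda$. In particular $m\ge1$.

Each $t_{xuv}$ is algebraic over $\mathbb R(e^{\ell_1},\dots,e^{\ell_r})$. By Lemma 2, so is every $e^{\ell_i}$. Ax's theorem therefore gives $\operatorname{trdeg}\mathbb R(\mathcal L)\ge m+1-r$. With $\omega=\operatorname{trdeg}\mathbb R(\mathcal M)$, we also have
$$\operatorname{trdeg}\mathbb R(\mathcal L)\le\omega+\dim\mathcal L-\dim\mathcal M.$$
Combining these three inequalities yields $\dim\mathcal M\le n+\omega$.

If $1\notin\mathcal A\Lambda$, then $\dim\mathcal M=\dim\mathcal A\Lambda+1$ and $\omega\le\nu+j$. If $1\in\mathcal A\Lambda$, then $\mathcal M=\mathcal A\Lambda$, and $k\mathcal A$ has a $k$-basis containing $1$, so $\omega\le\nu+j-1$. Either case proves the lemma. ∎

The opposite bound belongs to the linear analogues of sumset inequalities [13], [14]. We prove the version needed here.

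**Lemma 4.** *We have $\dim\mathcal A\Lambda\ge n+2j$. If $j=1$, $\nu=2$ and $n\ge2$, then $\dim\mathcal A\Lambda\ge n+3$.*

*Proof.* Let $\mathcal B\subset\mathbb K$ be a nonzero finite-dimensional real subspace. Its nonzero elements have exactly $\dim\mathcal B$ distinct orders at a fixed point of $J$. Orders add under multiplication, and $|A+B|\ge|A|+|B|-1$ for finite nonempty sets of integers. Hence $\dim\mathcal B\Lambda\ge\dim\mathcal B+2$.

Choose a $k$-basis of $k\mathcal A$ inside $\mathcal A$. Let $V_i$ be the $k$-span of its first $i$ elements, and let $\theta_i:V_i\to k$ be the $i$-th coordinate. The real spaces $\mathcal B_i=\theta_i(\mathcal A\cap V_i)$ are nonzero, and their dimensions sum to $n$. Since $\theta_i(\mathcal A\Lambda\cap V_i)\supset\mathcal B_i\Lambda$, summing over $i$ proves the first claim.

For the second claim, $\lambda_1,\lambda_2$ are algebraically independent. After multiplying $\mathcal A$ by a nonzero element of $\mathbb K$, we may assume $\mathcal A\subset\mathbb R[\lambda_1,\lambda_2]$. Its lexicographic leading exponents form a set $A\subset\mathbb Z^2$ of size $n$. Those of $\mathcal A\Lambda$ include $A+\{(0,0),(1,0),(0,1)\}$.

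Besides $A$, this sumset contains a new point to the right of each row of $A$, and a new point above each point of the top row. If $n\ge2$, these are at least three new points. ∎

**End of the proof.** Lemmas 3 and 4 give $j\le\nu-1$. Thus $j=1$, $\nu=2$ and $\dim\mathcal A\Lambda\le n+2$. The second part of Lemma 4 then forces $n=1$.

Let $s$ span $\mathcal A$. Fixing one reference value of $v$ for each $x$, we obtain $p_u(x)=\xi_R(x)e^{-s(R)d(x,u)}$ on the support, with constants $d(x,u)$. By (4), $s$ has no zero in $J$, so we may choose signs to make $s>0$. Add a constant to make $d\ge0$, adjusting $\xi_R$, and set $d=\infty$ off the support.

For any joint pmf $Q$ with $X$-marginal $\pi$ and $\mathbb E_Qd\le\mathbb E_{P_R}d$,
$$I_Q(X;U)\ge\mathbb E_Q\log\frac{p_U(X)}{\pi(X)}=\mathbb E_\pi\log\frac{\xi_R(X)}{\pi(X)}-s\,\mathbb E_Qd\ \ge R.$$
This proves (B). ∎

Below, (A) and (B) always refer to this analytic family $P_R$. In case (B) we use the fact that $\dim\mathcal A=1$.

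## Appendix B: Proof of Theorem 2

**Convex envelopes.** We recall the method of [2], which applies to any finite source. Put $\varphi(p)=-H(p)$, $\psi(p)=-H(pW)$ and $g_\lambda=\lambda\varphi-\psi$. Then
$$\lambda I(X;U)-I(Y;U)=\mathbb E\,g_\lambda(p_U)-g_\lambda(\pi),$$
and $p_U$ may have any finitely supported law with mean $\pi$.

Let $\lambda>0$ be a supergradient of $F$ at an interior rate $R$, and let $T$ be an affine function supporting the lower convex envelope of $g_\lambda$ at $\pi$. The posteriors of every optimal encoder at rate $R$ are *contact points*, meaning $g_\lambda=T$ there. Conversely, if $\lambda>0$ and all posteriors of an encoder are contact points of one affine minorant of $g_\lambda$, then that encoder is optimal at its own rate.

**Curvature.** Now let $X$ be binary. Identify a pmf with its mass at $1$, and write $h$ for binary entropy. In this appendix, write $w_x=W(\cdot|x)$ and $q_p=(1-p)w_0+pw_1$. Since $w_0\ne w_1$, the function $\psi$ is strictly convex, so every $R_l^*$ equals $h(\pi)$. As in [8], direct computation gives
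$$\rho(p):=p(1-p)\psi''(p)=1-\sum_{y:\,w_0(y)w_1(y)>0}\frac{w_0(y)w_1(y)}{q_p(y)},\qquad g_\lambda''(p)=\frac{\lambda-\rho(p)}{p(1-p)}.$$

For an erasure variable, $\rho$ is constant, so $I(Y;U)=\rho I(X;U)$ and every encoder is optimal. For any other variable, $\rho$ is strictly concave on $[0,1]$.

Each noisy output gives $\rho$ a simple pole at
$$z_y=\frac{w_0(y)}{w_0(y)-w_1(y)}\in\mathbb R\setminus[0,1],$$
with residue $w_1(y)z_y$. The poles and residues determine the noisy columns, and the blank mass is $1-\rho(\infty)$. Hence $\rho$ determines the channel up to output order.

It follows that $Y$ is symmetric iff $\rho(p)=\rho(1-p)$. Likewise, two non-erasure variables are equivalent iff $\rho_2=\alpha\rho_1+\gamma$ with $\alpha>0$. In that case (2) holds, so they have the same optimal encoders.

The two-point property in the next lemma is due to [8]. The nesting follows by adding a concave function, an argument familiar from Bayesian persuasion (see [15]).

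**Lemma 5.** *Let $Y$ be a non-erasure variable. For $0<R<h(\pi)$ there are $a(R)<\pi<b(R)$ such that an encoder is optimal at rate $R$ iff its posteriors lie in $\{a(R),b(R)\}$. The intervals $[a(R),b(R)]$ increase with $R$. Furthermore:*

1. *if $W$ has no zero entry, then $0<a<b<1$;*
2. *if $Y$ is symmetric, then $b=1-a$;*
3. *$a\equiv0$ iff $Y$ is $0$-sided, and $b\equiv1$ iff $Y$ is $1$-sided.*

*Proof.* Fix $\lambda$ and $T$ as above. Between two contact points, $g_\lambda''$ is negative somewhere, because $g_\lambda$ is affine on no interval. At a contact point in $(0,1)$ we have $g_\lambda''\ge0$. Since $\{\rho>\lambda\}$ is an interval, there are at most two contact points. As $R>0$, there are exactly two, $a<\pi<b$. They determine the law of $p_U$, and hence the rate.

A larger rate therefore has a strictly smaller supergradient $\tilde\lambda$. The function $g_{\tilde\lambda}=g_\lambda+(\lambda-\tilde\lambda)h$ lies strictly above its chord on $(a,b)$, so it has no contact point there. This proves the nesting.

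*Claim 1.* If $\lambda>\rho(0)$, then $g_\lambda'(0+)=-\infty$, so $0$ is not a contact point. The same reasoning applies at $1$. Now $\rho(0)=e_1$ and $\rho(1)=e_0$, and both vanish when $W$ has no zero entry.

*Claim 2.* Here $g_\lambda(p)=g_\lambda(1-p)$, so each contact point satisfies $T(p)\ge T(1-p)$. If $T$ had positive slope, then $a\ge1/2$. Since $\rho$ decreases on $[1/2,1]$ and exceeds $\lambda$ somewhere in $(a,b)$, this would give $g_\lambda''(a)<0$, a contradiction. A negative slope is excluded in the same way. So $T$ is constant and the contact set is symmetric.

*Claim 3.* We treat the $0$-sided case; the other follows by relabeling. The encoders with posteriors $\{0,b\}$, $b\in(\pi,1)$, realize each rate in $(0,h(\pi))$ exactly once. The tangent to $g_\lambda$ at $b$ passes through $(0,g_\lambda(0))$ iff $\int_0^bp\,g_\lambda''\,dp=0$, that is, iff $\lambda$ equals
$$\lambda(b):=\frac{\int_0^b\rho(p)(1-p)^{-1}dp}{\int_0^b(1-p)^{-1}dp}=\frac{D(w_0\|q_b)}{-\log(1-b)}.$$
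Condition (1) says that $\lambda(\pi)\le\rho(0)$.

If $a\equiv0$, the proof of Claim 1 gives $\lambda(b)\le\rho(0)$ for all $b\in(\pi,1)$. Letting $b\downarrow\pi$ gives (1).

Conversely, (1) and strict concavity give $\rho<\rho(0)$ on $[\pi,1]$, so $\lambda(b)<\rho(0)$ for $b>\pi$. Since $\lambda(b)$ is an average of $\rho$ over $[0,b]$, there is $c\in(0,b)$ such that $g_{\lambda(b)}$ is concave on $[0,c]$ and convex on $[c,1]$. Its tangent at $b$ is then a minorant that touches at $0$ and $b$. Thus $\{0,b\}$ is optimal. ∎

**Sufficiency.** In each of the four cases, the non-erasure members have the same intervals $[a(R),b(R)]$. For equivalent variables this was shown above. In the other cases the interval is $[a,1-a]$, $[0,b]$ or $[a,1]$, and the rate determines it. If all members are erasure variables, use the intervals of any BSC. Assign $\{\pi\}$ to rate $0$ and $[0,1]$ to rate $h(\pi)$.

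Given $R_1\ge\dots\ge R_L$, generate a Markov chain $U_L,\dots,U_1$ with
$$U_l\in\{a(R_l),b(R_l)\},\qquad \mathbb EU_L=\pi,\qquad \mathbb E[U_l|U_{l+1}]=U_{l+1}.$$
The nesting makes this possible. Then draw $X\sim\mathrm{Bern}(U_1)$. We get $P(X=1|U_l,\dots,U_L)=U_l$, so every layer is optimal.

**Converse.** The main step is the following.

**Lemma 6.** *Let $Y_1,Y_2$ be non-erasure variables. If $\mathcal S$ contains an open interval on which $0<a<b<1$, then they are equivalent or both symmetric.*

*Proof.* Pass to a subinterval $J$ of an interval from Theorem 1. By continuity, each posterior of $P_R$ stays on one side of $\pi$. So $a$ and $b$ are analytic on $J$, and they are not both constant.

*Case (A).* We have $c_0+c_1\lambda_1+c_2\lambda_2=0$. Hence the function
$$G=\sum_{l=1}^2c_l(\lambda_l\varphi-\psi_l)=-c_0\varphi-c_1\psi_1-c_2\psi_2$$
does not depend on $R$. It has a common tangent at $a(R)$ and $b(R)$, with slope $\sigma(R)$.

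Differentiating $G(b)-G(a)=\sigma(b-a)$ gives $\sigma'(b-a)=0$. Thus $G'$ is constant on an interval, and $G''\equiv0$ by analyticity. This means $c_0+c_1\rho_1+c_2\rho_2\equiv0$. Strict concavity forces $c_1c_2<0$, so the variables are equivalent.

*Case (B).* Since $\dim\mathcal A=1$, there is a constant $\kappa>0$ such that
$$\frac{1-a}{1-b}=e^s,\qquad\frac ba=e^{\kappa s},\tag{5}$$
where $s$ ranges over a nondegenerate interval. Solving gives
$$a(s)=\frac{e^s-1}{e^{(1+\kappa)s}-1},\qquad b(s)=e^{\kappa s}a(s).$$
These functions are meromorphic on $\mathbb C$. We show that $\kappa=1$.

Eliminating $\lambda_1$ from the two equations (3) for the first channel gives
$$\sum_y\big(w_1(y)+\kappa w_0(y)\big)\log\frac{q_b(y)}{q_a(y)}=0.$$
Differentiating in $s$, we obtain
$$\Phi(b(s))\,b'(s)=\Phi(a(s))\,a'(s),\qquad \Phi(p)=\sum_{y\text{ not blank}}\frac{w_1(y)+\kappa w_0(y)}{p-z_y},\tag{6}$$
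where $z_y\in\{0,1\}$ for revealing outputs. By meromorphic continuation, (6) holds on all of $\mathbb C$.

Fix a pole $z\in\mathbb R\setminus[0,1]$ of $\Phi$, which exists because there is a noisy output. Consider the entire function
$$E(s)=(e^{(1+\kappa)s}-1)(b(s)-z)=(1-z)e^{(1+\kappa)s}-e^{\kappa s}+z,$$
and let $s_0$ be a zero. If $e^{(1+\kappa)s_0}=1$, then $(e^{s_0},e^{\kappa s_0})=(1,1)$.

Otherwise $a$ and $b$ are regular at $s_0$, and $b(s_0)=z$. The left side of (6) has a pole there, so $z^*=a(s_0)$ is a pole of $\Phi$. By (5), $z^*\notin\{0,1,z\}$ and
$$|z^*|\,|1-z^*|^\kappa=|z|\,|1-z|^\kappa.$$
The function $|p|\,|1-p|^\kappa$ is strictly monotone on each component of $\mathbb R\setminus[0,1]$, so $z^*$ is determined by $z$. Therefore, at the zeros of $E$, the pair $(e^s,e^{\kappa s})$ takes at most two values:
$$(1,1)\quad\text{and}\quad\Big(\frac{1-z^*}{1-z},\frac z{z^*}\Big).$$

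All zeros of $E$ are simple. Indeed, $E'(s)=0$ requires $(1-z)e^s=\kappa/(1+\kappa)\in(0,1)$. At a zero, $(1-z)e^s$ equals $1-z$ or $1-z^*$, and neither lies in $(0,1)$.

Suppose $\kappa$ is irrational. Then the pair $(e^s,e^{\kappa s})$ determines $s$, so $E$ has at most two zeros. By Hadamard's factorization theorem, $E$ is a polynomial times a single exponential $e^{cs}$. This contradicts the linear independence of distinct exponentials over polynomials.

So $\kappa=i/j$ in lowest terms. With $\zeta=e^{s/j}$, the function $E$ becomes $(1-z)\zeta^{i+j}-\zeta^i+z$, which has $i+j$ simple nonzero roots. The pair $(\zeta^j,\zeta^i)$ determines $\zeta$. Hence $i+j\le2$ and $\kappa=1$.

It follows that $b=1-a$. For either hidden variable, the common tangent gives $\int_a^bg_{\lambda}''\,dp=\int_a^bp\,g_{\lambda}''\,dp=0$. Therefore
$$\int_a^{1-a}\frac{(p-\frac12)\,\rho_l(p)}{p(1-p)}\,dp=0$$
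for an interval of values of $a$. Differentiating gives $\rho_l(a)=\rho_l(1-a)$ on that interval, and hence identically. Both variables are symmetric. ∎

Now let $(Y_1,\dots,Y_L)$ be compatible. By Lemmas 1 and 5, its non-erasure members have the same $a(R)$ and $b(R)$. If $a\equiv0$ they are all $0$-sided, and if $b\equiv1$ they are all $1$-sided.

Otherwise the nesting gives $0<a<b<1$ at all small rates, so Lemma 6 applies to every pair. Equivalence preserves symmetry. Hence either all are symmetric or all are pairwise equivalent.

Finally, let $(Y_1,Y_2)$ be incompatible, with $W_1$ free of zeros. By sufficiency, neither is an erasure variable. If $\mathcal S$ contained an interval, Claim 1 and Lemma 6 would make the pair compatible. Theorem 1 therefore gives $|\mathcal S|\le N$. ∎

## Appendix C: Proof of Theorem 3

**Genericity.** For a nonzero integer array $(k_{xu})$, the sum $\sum k_{xu}D_{xu}$ is analytic on the connected set of channels without zeros. As $W_1(y|u)\to0$ with the other entries bounded away from zero, it equals
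$$-\Big(\sum_{x\ne u}k_{xu}W_1(y|x)\Big)\log W_1(y|u)+O(1).$$
The coefficient is nonzero for a suitable $u$ and suitable other rows. So the sum is not identically zero, and its zero set is null. There are countably many arrays.

**Sufficiency.** Under (2) with $\alpha\ge0$, an encoder that maximizes $I(Y_1;U)$ among encoders of rate exactly $R$ also maximizes $I(Y_2;U)$ among them. Hence every $R\in(0,R^*)$ is shared.

For the converse, assume $\mathcal S=(0,R^*)$. We use the notation and the envelope method from the start of Appendix B.

**The range of rates.** We have $I(Y_l;U)=I(Y_l;X)$ iff the rows of $W_l$ agree on the support of each posterior. The rows of $W_1$ are distinct, so $R_1^*=H(X)$.

At rates in $(0,H(X))$, all posteriors optimal for $Y_1$ have full support. This is because $\psi_1$ is smooth on the closed simplex, while $\varphi$ has inward derivative $-\infty$ at its boundary.

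If $R_2^*<H(X)$, then Lemma 1 and the closedness of $\mathcal R$ give a common optimal encoder at rate $R_2^*$. Its posteriors have full support, so all rows of $W_2$ agree. This contradicts $I(X;Y_2)>0$. Thus $R^*=H(X)$, and one of the intervals of Theorem 1 is $J=(R_0,H(X))$.

**High-rate asymptotics.** Let $\beta=1/\lambda_1$ and let $R\uparrow H(X)$. The functions $f_{1,x}$ are bounded, so (3) gives $p_u(x)\ge\pi(x)e^{-C\beta}$ for a constant $C$. Since $H(X|U)\to0$, it follows that $\beta\to\infty$.

An affine minorant $T$ of $g_{\lambda_1}$ satisfies $T(p)\le\sum_xp(x)H(W_1(\cdot|x))$. At a contact point, therefore,
$$H(pW_1)-\sum_xp(x)H(W_1(\cdot|x))\le\lambda_1\log|\mathcal X|\to0.$$
The left side is nonnegative and vanishes only at the point masses $\delta_x$. So each posterior, being continuous in $R$, tends to a point mass. Every $\delta_x$ occurs as a limit, because the posteriors average to $\pi$.

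For each $x\in\mathcal X$, select one posterior tending to $\delta_x$ and call it $p_x$. From now on $u$ also ranges over $\mathcal X$. The numbers $\epsilon_{xu}=p_u(x)$, $x\ne u$, are free coordinates for tuples $(p_u)_{u\in\mathcal X}$ of pmfs. The function
$$\Delta_{xu}=f_{1,x}(p_x)-f_{1,x}(p_u)$$
is analytic at $\epsilon=0$, where it equals $D_{xu}$. Along $J$, equation (3) reads
$$\log\frac{p_x(x)}{p_u(x)}=\beta\Delta_{xu}.\tag{7}$$
So $\epsilon$ is exponentially small in $\beta$. Substituting this back into (7) gives $\epsilon_{xu}\sim e^{-\beta D_{xu}}$.

List the coordinates as $\epsilon_1,\epsilon_2,\dots$ in increasing order of $D_{xu}$. Put $\tau_1=\epsilon_1$ and $\tau_i=\epsilon_i/\epsilon_{i-1}$ for $i>1$. Then $\tau_i\sim e^{-\beta\eta_i}$, where the $\eta_i$ are positive and linearly independent over $\mathbb Q$.

Distinct monomials in $\tau$ thus decay at distinct rates, and only finitely many of these rates lie below any given bound. Along $J$, a nonzero convergent power series in $\tau$ is consequently asymptotic to $ce^{-\beta\eta}$ for some $c\neq0$ and $\eta\ge0$. This proves:

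**(∗)** If $\Gamma_0,\Gamma_1$ are analytic at $\tau=0$ and $\Gamma_0+\beta\Gamma_1=0$ along $J$ near $H(X)$, then $\Gamma_0\equiv\Gamma_1\equiv0$.

**Case (B) is impossible.** Fix $x\ne u$. If $\dim\mathcal A=1$, then by (7) the ratio $\Delta_{xu}/\Delta_{ux}$ is constant along $J$, and equals its limit $D_{xu}/D_{ux}$. By (∗) and analytic continuation,
$$\sum_y\big[D_{ux}W_1(y|x)+D_{xu}W_1(y|u)\big]\log\frac{(p_xW_1)(y)}{(p_uW_1)(y)}=0$$
for all pmfs $p_x,p_u$. Take $p_x\propto D_{ux}\delta_x+D_{xu}\delta_u$ and $p_u=\delta_u$. The sum is then a positive multiple of $D(p_xW_1\|p_uW_1)>0$, a contradiction.

**Case (A).** Since $\lambda_1$ is not constant, $\lambda_2=\alpha\lambda_1+\gamma$ on $J$ for some constants $\alpha,\gamma$. On the open simplex, define
$$G_x(p)=f_{2,x}(p)-\alpha f_{1,x}(p)-\gamma\log p(x).$$
By (3), $G_x(p_x)=G_x(p_u)$ along $J$.

Fix $x\ne u$, and regard $\tau$ as a free variable with small positive coordinates. If $W_2(y|u)>0$, then $\log(p_uW_2)(y)$ is analytic at $\tau=0$. Otherwise, let $z$ minimize $D_{zu}$ subject to $W_2(y|z)>0$. Then $(p_uW_2)(y)/p_u(z)$ is a polynomial in $\tau$ with positive constant term. Each $\log p_z(z)$ is also analytic at $\tau=0$. Hence
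$$G_x(p_x)-G_x(p_u)=\Gamma(\tau)+\sum_{z\ne u}c_z\log\frac{p_z(z)}{p_u(z)},\tag{8}$$
with real constants $c_z$ and a function $\Gamma$ analytic at $0$.

By (7) and (∗), $\Gamma\equiv0$ and $\sum_{z\ne u}c_z\Delta_{zu}\equiv0$. In the latter sum, only $\Delta_{zu}$ depends on $p_z$. It does so nontrivially, because $f_{1,z}$ is analytic and $f_{1,z}(\delta_z)-f_{1,z}(\delta_u)=D_{zu}>0$. So every $c_z$ is zero.

Thus (8) vanishes on an open set of tuples. Varying $p_u$ alone and using analyticity shows that $G_x$ is constant. This holds for each $x$, so
$$\psi_2(p)-\alpha\psi_1(p)-\gamma\varphi(p)=\sum_xp(x)G_x(p)$$
is linear in $p$. Averaging over the posteriors of any encoder gives (2).

It remains to show $\alpha\ge0$. If $\alpha<0$, a common optimal encoder both maximizes and minimizes $I(Y_1;U)$ at its rate. Comparing it with an erased copy of $X$ of the same rate gives $F_1(R)=R\,I(X;Y_1)/H(X)$. This contradicts $\lambda_1\to0$. ∎
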